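# Counting the Hidden Environments That Produce the Same Degradation Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

A component degrades at a rate modulated by an unobserved, stationary, irreducible Markov chain with $\ell$ states and distinct degradation rates. We ask how many generators produce the same degradation distribution at every fixed time, or equivalently the same lifetime distribution at every failure threshold. For $\ell\le 3$, time reversal is the only ambiguity. For larger $\ell$, almost every generator belongs to a class of at most $\binom{2g}{g}$ such generators, where $g=(\ell-1)(\ell-2)/2$. For every choice of rates and stationary distribution, this bound is attained on an open set. It equals 20, 924 and 184,756 for four, five and six states. For almost every generator, one inspection time or one threshold is as informative as all of them. Exceptional classes containing a continuum exist for every $\ell\ge4$. By contrast, the joint distribution of the first two inspections determines every environment in the model. Finally, the optimal replacement costs of two generators in one class can differ by an arbitrarily large factor.

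## 1 Introduction

Condition-based maintenance requires a model of the environment in which a component operates. When the environment cannot be observed, that model has to be inferred from wear measurements or failure times. Often each component yields only one number, because inspection is destructive or only failures are recorded. It is then natural to ask what an unlimited supply of such data could reveal.

This question is prompted by the replacement model of Flory, Kharoufeh and Abdul-Malak [4], in which every new component starts in a stationary, hidden Markovian environment. Their Example 3 compares two cyclic environments and finds different replacement thresholds. The two environments are time reversals of each other, so their lifetime distributions coincide. Is time reversal the only way in which this can happen?

Kharoufeh [9] derived the lifetime distribution from the environment's parameters, and Ulukus et al. [17] studied replacement when the environment is observed. Kharoufeh and Cox [10] and Flory et al. [5] proposed estimation procedures that use degradation paths. Identifiability has been studied for other observation schemes, including aggregated Markov processes (Fredkin and Rice [6], Rydén [14]) and phase-type distributions (Rizk et al. [13], Radulescu et al. [12]).

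Closest to our work is that of Pemmasani [11], who considers the joint law, at one time, of the occupation times of all states. That law determines an irreducible generator up to finitely many operations called lumped reversals. For a stationary start without a so-called renewal block, it determines the generator up to time reversal. Cumulative degradation is a single linear combination of the occupation times, and we show that the answer then changes once there are four states.

Several of our tools come from integrable systems. Isospectral matrix polynomials are classically described by divisors on a spectral curve (Beauville [3], Adams et al. [1]). Our polynomial $p_Q$ is a version of the polynomial used there to separate variables (cf. Sklyanin [15]). Lemma 5 uses the elementary dressing factor of Zakharov and Shabat [18]; see also Terng and Uhlenbeck [16]. The resulting ambiguity resembles the flipping of zeros in phase retrieval (Akutowicz [2]). We prove the versions of these tools that we need.

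In this paper, we attach to the degradation law a polynomial of degree $2g$. Generically, each generator consistent with the law corresponds to a choice of $g$ of its roots. One might expect the nonnegativity of transition rates to exclude most choices. We show that on an open set it excludes none. We also show that a second inspection of the same component removes all ambiguity, and that the ambiguity can have a large effect on replacement costs. All results concern exact distributions; estimation from finite samples is not considered.

Section 2 formulates the problem algebraically, and Section 3 counts the equivalent environments. Section 4 treats two inspections, Section 5 treats replacement costs, and Section 6 gives examples.

## 2 Problem Formulation

An *environment* is a pair $(Q,r)$. Here $Q=[q_{ij}]$ is an irreducible generator on $\{1,\dots,\ell\}$, $\ell\ge2$, and $r$ is a column vector with $0<r_1<\dots<r_\ell$. Let $\pi$ be the stationary row vector of $Q$, $e$ the column vector of ones, and $e_j$ the $j$th unit vector. Put $R=\operatorname{diag}(r)$ and $D=\operatorname{diag}(\pi)$.

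As in [4], the chain $Z$ with generator $Q$ starts from $\pi$. The cumulative degradation and the lifetime are
$$X(t)=\int_0^t r_{Z(u)}\,du,\qquad T(\xi)=\inf\{t:X(t)\ge\xi\}.$$
Inspections occur at multiples of $\delta>0$.

**Definition 1.** Two environments are *equivalent* if they give $X(t)$ the same law for every $t>0$. The class of environments equivalent to $(Q,r)$ is denoted by $\mathcal E(Q)$.

Since $\mathbb P(T(\xi)\le t)=\mathbb P(X(t)\ge\xi)$, equivalence also means that $T(\xi)$ has the same law for every $\xi$. With $A(s)=Q-sR$, the Feynman–Kac formula gives
$$\mathbb E\big[e^{-sX(t)}\mid Z(0)=i\big]=\big(\exp(tA(s))\,e\big)_i. \tag{1}$$
Define
$$m_k(s)=\pi A(s)^ke,\qquad P(\lambda,s)=\det(\lambda I-A(s)).$$
A tilde marks the corresponding objects for a second matrix $\tilde Q$.

**Lemma 1.** *(a) Let $Q$ be any complex matrix. For large $|s|$, $A(s)$ has simple eigenvalues $\lambda_1(s),\dots,\lambda_\ell(s)$ with spectral projections $E_j(s)$. The functions $\lambda_j(s)+r_js$ and $E_j(s)$ are analytic at $\infty$, with values $q_{jj}$ and $e_je_j^{\mathsf T}$ there.*

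*(b) Suppose that a finite sum $\sum_j e^{-x_js}b_j(s)$ vanishes for all large real $s$, where the $x_j$ are distinct reals and the $b_j$ are analytic at $\infty$. Then every $b_j$ is identically zero.*

*Proof.* The matrix $A(s)/s=-R+Q/s$ is an analytic perturbation of a matrix with simple eigenvalues, which gives (a); see [8, Chapter II]. For (b), suppose otherwise and take the smallest $x_j$ with $b_j\not\equiv0$. Then $b_j(s)$ decays exponentially as $s\to+\infty$. This is impossible for a nonzero power series in $1/s$. □

Writing $a_j=\pi E_je$, we obtain
$$\pi\exp(tA(s))e=\sum_j e^{-tr_js}\Big[a_j(s)e^{t(\lambda_j(s)+r_js)}\Big]. \tag{2}$$
The $j$th bracket is analytic at $\infty$, with value $\pi_je^{tq_{jj}}\neq0$.

For fixed $r$ and $\pi$, let
$$\mathcal V=\{Q\in\mathbb C^{\ell\times\ell}:Qe=0,\ \pi Q=0\},$$
a vector space of dimension $(\ell-1)^2$. For $Q,\tilde Q\in\mathcal V$, write $Q\sim\tilde Q$ if $m_k\equiv\tilde m_k$ for all $k\ge0$.

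**Proposition 1.** *Equivalent environments have the same $\ell$, $r$ and $\pi$. The generators in $\mathcal E(Q)$ are exactly the real matrices $\tilde Q\in\mathcal V$ that have nonnegative off-diagonal entries and satisfy $\tilde Q\sim Q$.*

*Proof.* By (2) and Lemma 1(b), equivalent environments have the same rates, and $a_je^{t\lambda_j}=\tilde a_je^{t\tilde\lambda_j}$ for all $t>0$. Thus $a_j=\tilde a_j$ and $\lambda_j=\tilde\lambda_j$, which gives $\pi=\tilde\pi$ and $P=\tilde P$. Expanding (1) in powers of $t$ shows that equality of the laws is the same as $Q\sim\tilde Q$.

It remains to check that a generator $\tilde Q\sim Q$ is irreducible. The same argument gives $\tilde P=P$, so $0$ is a simple eigenvalue of $\tilde Q$ and there is one closed class. There are no transient states because $\pi>0$ is stationary. □

Let $\mathcal G\subset\mathcal V$ be the set of irreducible generators with stationary distribution $\pi$. It has nonempty interior among the real points of $\mathcal V$, since it contains
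$$G=e\pi-I,$$
whose off-diagonal entries are positive. This generator resamples the state from $\pi$ at unit rate. "Almost every" refers to Lebesgue measure on $\mathcal G$. The real points of a proper algebraic subset of $\mathcal V$ form a closed null set.

The next result shows that a single time or a single threshold usually suffices to test equivalence.

**Proposition 2.** *Suppose that $P$ is irreducible in $\mathbb C[\lambda,s]$. If another environment gives the same law to $X(\delta)$ for one $\delta>0$, or to $T(\xi)$ for one $\xi>0$, then it belongs to $\mathcal E(Q)$. For every $r$ and $\pi$, the polynomial $P$ is irreducible for all $Q$ outside a proper algebraic subset of $\mathcal V$.*

*Proof.* Suppose that the laws of $X(\delta)$ agree. By (2) and Lemma 1(b), the rates agree and $a_je^{\delta\lambda_j}=\tilde a_je^{\delta\tilde\lambda_j}$ for all $j$. Put $f=\tilde\lambda_1-\lambda_1$. Both $f$ and $e^{\delta f}=a_1/\tilde a_1$ are algebraic functions, so they are meromorphic on a common compact connected Riemann surface. A pole of $f$ would be an essential singularity of $e^{\delta f}$. Hence $f$ is constant, and it equals the real number $\tilde q_{11}-q_{11}$.

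Now $P(\lambda,s)$ and $\tilde P(\lambda+f,s)$ have infinitely many common zeros, so the first divides the second. Both are monic of degree $\ell$ in $\lambda$, so they are equal. Matching the leading terms $-r_js$ of their roots gives $\tilde\lambda_j=\lambda_j+f$, and therefore $\tilde a_j=e^{-\delta f}a_j$, for every $j$. Since $\sum_ja_j=\sum_j\tilde a_j=1$, we have $f=0$. Equivalence follows from (2).

This argument requires positive initial distributions but not stationary ones. The process $y\mapsto Z(T(y))$ is a Markov chain with generator $R^{-1}Q$, and $T(\xi)=\int_0^\xi dy/r_{Z(T(y))}$. The corresponding characteristic polynomial is $P(s,\lambda)/\det R$, which is irreducible. The same argument therefore applies to $T(\xi)$.

For the last claim, recall that reducible forms of a fixed degree constitute an algebraic set, being a finite union of images of products of projective spaces. It is therefore enough to find one example in $\mathcal V$. The cyclic generator with $q_{i,i+1}=1/\pi_i$, indices taken modulo $\ell$, has
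$$P=\prod_i(\lambda+sr_i+1/\pi_i)-\prod_i(1/\pi_i).$$
A nonconstant factor of $P$ has no zero on any line $\lambda+sr_i+1/\pi_i=0$, so it is constant on each of these lines. Its leading homogeneous part then vanishes in $\ell$ distinct directions, so its degree is at least $\ell$. Thus $P$ is irreducible. □

## 3 Identification from a Single Inspection

Throughout this section, $r$ and $\pi$ are fixed. The time reversal of $Q\in\mathcal V$ is $Q^*=D^{-1}Q^{\mathsf T}D\in\mathcal V$. Transposing the expression for $m_k$ shows that $Q^*\sim Q$. Put $g=(\ell-1)(\ell-2)/2$.

### 3.1 Structural Results

For $Q\in\mathcal V$ and $A=A(s)$, define the $\ell\times\ell$ matrices
$$K(s)=\big[\,e,\ r,\ Ar,\ \dots,\ A^{\ell-2}r\,\big],\qquad 
L(s)=\begin{bmatrix}\pi\\ \pi R\\ \pi RA\\ \vdots\\ \pi RA^{\ell-2}\end{bmatrix}.$$
If $Y=[e,Re,\dots,R^{\ell-1}e]$ is the Vandermonde matrix of the rates, then
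$$K(s)=\big(Y+O(1/s)\big)\operatorname{diag}\big(1,1,-s,\dots,(-s)^{\ell-2}\big). \tag{3}$$
Hence $\det K(s)=(-1)^g\det(Y)\,p_Q(s)$, where $p_Q$ is monic of degree $g$. Its coefficients are polynomials in the entries of $Q$. Define
$$h_Q=p_Q\,p_{Q^*},\qquad H(s)=L(s)K(s).$$
Since $L=(K_{Q^*})^{\mathsf T}D$, the determinant of $H$ is a nonzero constant multiple of $h_Q$.

**Lemma 2.** *If $Q\sim\tilde Q$, then $LK=\tilde L\tilde K$, $LAK=\tilde L\tilde A\tilde K$ and $h_Q=h_{\tilde Q}$.*

*Proof.* We have $Ae=-sr$ and $\pi A=-s\pi R$. With $J=\operatorname{diag}(1,-1/s,\dots,-1/s)$ and $0\le i,j<\ell$, it follows that $LK=J[m_{i+j}]J$ and $LAK=J[m_{i+j+1}]J$. □

Thus the degradation law determines $h_Q$, and each member of the class selects a divisor of degree $g$. The next lemma gives a condition under which the divisor determines the member.

**Lemma 3.** *Suppose that $Q\sim\tilde Q$ and $p_Q=p_{\tilde Q}$. If every root $\alpha$ of $p_Q$ is simple and satisfies $\operatorname{rank}H(\alpha)=\ell-1$, then $\tilde Q=Q$. This condition holds whenever $h_Q$ has simple roots.*

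*Proof.* By Lemma 2, the rational matrix function $U=\tilde KK^{-1}=\tilde L^{-1}L$ satisfies $\tilde AU=UA$. By (3), $U(s)\to I$ as $s\to\infty$.

Let $\alpha$ be a root of $p_Q$. The kernels of $K(\alpha)$ and $\tilde K(\alpha)$ are nonzero and lie in the one-dimensional kernel of $H(\alpha)$, so they coincide. The columns of $\operatorname{adj}K(\alpha)$ lie in this kernel, so $\tilde K\operatorname{adj}K$ vanishes at $\alpha$. As $\det K$ has a simple zero there, $U$ has no pole at $\alpha$. Liouville's theorem gives $U\equiv I$, and hence $\tilde Q=Q$.

The last assertion holds because a matrix has corank one at a simple zero of its determinant. □

**Definition 2.** A *left mode* of $Q\in\mathcal V$ is a triple $(w,\alpha,\lambda)$, with $w$ a nonzero row vector, such that
$$we=wr=0,\qquad wA(\alpha)=\lambda w.$$
A *right mode* is a triple $(z,\beta,\mu)$, with $z$ a nonzero column vector, such that
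$$\pi z=\pi Rz=0,\qquad A(\beta)z=\mu z.$$

**Lemma 4.** *The roots of $p_Q$ are the values $\alpha$ that occur in left modes of $Q$. The roots of $p_{Q^*}$ are the values $\beta$ that occur in right modes of $Q$.*

*Proof.* A left mode satisfies $wK(\alpha)=0$, so $p_Q(\alpha)=0$. Conversely, let $C_k$ be the span of the first $k+1$ columns of $K(\alpha)$. Then $A(\alpha)C_k\subseteq C_{k+1}$ and $\dim C_1=2$. If $K(\alpha)$ is singular, then $C_k=C_{k+1}$ for some $1\le k\le\ell-2$. This is a proper invariant subspace containing $e$ and $r$, and its annihilator contains a left eigenvector of $A(\alpha)$.

Finally, $(z,\beta,\mu)$ is a right mode of $Q$ exactly when $(z^{\mathsf T}D,\beta,\mu)$ is a left mode of $Q^*$. □

For a left mode and a right mode, evaluating $wQz$ in two ways gives
$$(\alpha-\beta)\,wRz=(\mu-\lambda)\,wz. \tag{4}$$
The following lemma exchanges a root of $p_Q$ for a root of $p_{Q^*}$ without changing the degradation law.

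**Lemma 5.** *Let $(w,\alpha,\lambda)$ and $(z,\beta,\mu)$ be left and right modes of $Q\in\mathcal V$. Suppose that $\theta$ satisfies*
$$\theta\,wz=\alpha-\beta,\qquad \theta\,wRz=\mu-\lambda. \tag{5}$$
*Then*
$$\tilde Q=Q+\theta\,(Rzw-zwR) \tag{6}$$
*belongs to $\mathcal V$, satisfies $\tilde Q\sim Q$, and has $p_{\tilde Q}(s)=p_Q(s)(s-\beta)/(s-\alpha)$. If $wz\ne0$, then $\theta=(\alpha-\beta)/wz$ satisfies (5).*

*Proof.* The last assertion follows from (4), and $\tilde Q\in\mathcal V$ follows from Definition 2. We have
$$wA(s)=\lambda w-(s-\alpha)wR,\qquad A(s)z=\mu z-(s-\beta)Rz.$$
By (5), the second identity gives $\tilde A(s)z=\lambda z-(s-\alpha)Rz$. Put $U=I+\theta zw/(s-\alpha)$. Then
$$UA=A-\theta\,zwR+\frac{\theta\lambda}{s-\alpha}\,zw=\tilde AU.$$
Also $Ue=e$, $Ur=r$ and $\pi U=\pi$. Hence $\pi\tilde A^ke=\pi UA^ke=m_k$ and $\tilde K=UK$. Finally, $\det U=1+\theta wz/(s-\alpha)=(s-\beta)/(s-\alpha)$. □

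The matrix (6) may have negative off-diagonal entries. Part (a) of the next lemma removes this obstacle, and part (b) supplies a matrix whose roots are all real.

**Lemma 6.** *(a) For every scalar $\kappa$, adding $\kappa G$ to $Q$ changes neither $p_Q$ nor $p_{Q^*}$. Moreover, $Q\sim\tilde Q$ if and only if $Q+\kappa G\sim\tilde Q+\kappa G$.*

*(b) There is a real $N\in\mathcal V$ with $N^*=N$ such that $p_N$ has $g$ distinct real roots.*

*Proof.* Let $\mathcal H=\{f:\pi f=0\}$, and let $R_0$ be the restriction of $(I-e\pi)R$ to $\mathcal H$. Put $A_0=Q-sR_0$ on $\mathcal H$, and $r_0=r-(\pi r)e$. For $f\in\mathcal H$, the vector $Af-A_0f$ is a multiple of $e$. Since $Ae=-sr$, induction shows that $A^kr-A_0^kr_0$ lies in the span of the columns of $K$ that precede $A^kr$. Therefore
$$\det K=\det\big[e,\ r_0,\ A_0r_0,\ \dots,\ A_0^{\ell-2}r_0\big]. \tag{7}$$

Adding $\kappa G$ replaces $A_0$ by $A_0-\kappa I$, which leaves (7) unchanged. The same holds for $Q^*$ because $G^*=G$. Furthermore, expanding $\pi(A-\kappa I+\kappa e\pi)^ke$ expresses it as a polynomial in $\kappa,m_0,\dots,m_k$. So adding $\kappa G$ or $-\kappa G$ preserves the relation $\sim$. This proves (a).

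For (b), use the inner product $\langle f,f'\rangle=f^{\mathsf T}Df'$ on real vectors. The operator $R_0$ is self-adjoint, so it has an orthonormal eigenbasis $u_1,\dots,u_{\ell-1}$ with real eigenvalues $\rho_i$. For real $d_i$, define $Ne=0$ and $Nu_i=d_iu_i$. Then $N\in\mathcal V$ and $N^*=N$. For $Q=N$, the determinant (7) is a constant multiple of the Vandermonde product
$$\prod_{i<j}\big[(d_j-d_i)-s(\rho_j-\rho_i)\big].$$
There are $g$ factors and the degree must be $g$, so the $\rho_i$ are distinct. The roots $(d_j-d_i)/(\rho_j-\rho_i)$ are pairwise different linear forms in $d$. They therefore take distinct values for a suitable $d$. □

### 3.2 The Number of Equivalent Environments

Call $Q\in\mathcal V$ *regular* if $h_Q$ has simple roots and $wz\ne0$ for every pair of a left mode and a right mode.

**Lemma 7.** *Let $\ell\ge3$. There is a proper algebraic subset $\mathcal B\subset\mathcal V$ such that, if $Q\notin\mathcal B$, then every $\tilde Q\sim Q$ is regular.*

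*Proof.* See the Appendix. □

We can now state the main result.

**Theorem 1.** *Fix $\ell\ge3$, the rates $r$, and a positive probability vector $\pi$.*

1. *If $Q\in\mathcal G$ and $h_Q$ has simple roots, then $|\mathcal E(Q)|\le\binom{2g}{g}$. This applies to almost every $Q\in\mathcal G$.*
2. *For almost every $Q\in\mathcal G$, the following holds. If $h_Q$ has $a$ real roots and $b$ conjugate pairs of nonreal roots, then for all sufficiently large $\kappa$, $|\mathcal E(Q+\kappa G)|$ equals the coefficient of $x^g$ in $(1+x)^a(1+x^2)^b$. This number is at least $\binom{g}{\lfloor g/2\rfloor}$.*
3. *On a nonempty open subset of $\mathcal G$, $|\mathcal E(Q)|=\binom{2g}{g}$.*

*Proof.* If $h_Q$ has simple roots, Lemmas 2 and 3 show that $\tilde Q\mapsto p_{\tilde Q}$ maps $\{\tilde Q\in\mathcal V:\tilde Q\sim Q\}$ injectively into the monic divisors of $h_Q$ of degree $g$. There are $\binom{2g}{g}$ such divisors. Together with Proposition 1 and Lemma 7, this proves part 1.

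Let $Q\notin\mathcal B$. We claim that the map is then onto. Fix a target divisor $p$, and suppose that $\tilde Q\sim Q$ has $p_{\tilde Q}\ne p$. Choose a root $\alpha$ of $p_{\tilde Q}$ that is not a root of $p$, and a root $\beta$ of $p$ that is not a root of $p_{\tilde Q}$. Then $\beta$ is a root of $p_{\tilde Q^*}$. Since $\tilde Q$ is regular, Lemmas 4 and 5 replace $\alpha$ by $\beta$. Starting from $Q$, at most $g$ exchanges reach $p$.

Now let $Q\notin\mathcal B$ be real. If $\tilde Q\sim Q$, then its complex conjugate is also equivalent to $Q$ under $\sim$, and has the conjugate polynomial. By injectivity, $\tilde Q$ is real exactly when $p_{\tilde Q}$ is real. The number of real members of the class is therefore the coefficient in part 2.

By Lemma 6(a), the class of $Q+\kappa G$ is the class of $Q$ translated by $\kappa G$. For large $\kappa$, each of its finitely many real members has positive off-diagonal entries. Proposition 1 now gives the formula in part 2.

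For the lower bound, write $h_Q$ as a product of $g$ real quadratics. If $g$ is even, choosing half of them gives $\binom{g}{g/2}$ real divisors. If $g$ is odd, then $p_Q$ and $p_{Q^*}$ each have a real root, so some quadratic splits. Choosing one of its linear factors and half of the other quadratics gives $2\binom{g-1}{(g-1)/2}\ge\binom{g}{\lfloor g/2\rfloor}$ real divisors.

For part 3, take a real $Q\notin\mathcal B$ close to the matrix $N$ of Lemma 6(b). Both $p_Q$ and $p_{Q^*}$ then have only real roots, so all $\binom{2g}{g}$ members of the class are real. Choose $\kappa$ so that all of their translates by $\kappa G$ have positive off-diagonal entries.

Each member is obtained from $Q$ by finitely many exchanges, and each exchange depends continuously on the matrix to which it is applied. Indeed, simple roots vary continuously, and so do the one-dimensional left kernel of $K(\alpha)$ and right kernel of $L(\beta)$, which determine $w$ and $z$. The same $\kappa$ therefore works throughout a real neighborhood of $Q$. The translate of this neighborhood by $\kappa G$ is the required open set. □

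Removing the algebraic set of Proposition 2 gives the corresponding statement for a single observed quantity.

**Corollary 1.** *Fix $\ell\ge3$, $r$, $\pi$ and $\delta>0$. For almost every $Q\in\mathcal G$, at most $\binom{2g}{g}$ environments, with any number of states, give $X(\delta)$ the same law as $(Q,r)$. On a nonempty open subset of $\mathcal G$, exactly $\binom{2g}{g}$ do. The same holds for the lifetime $T(\xi)$ at any fixed $\xi>0$.*

### 3.3 Special Environments

For at most three states, no generic assumption is needed.

**Proposition 3.** *If $\ell=2$, then $\mathcal E(Q)=\{Q\}$. If $\ell=3$, then $\mathcal E(Q)=\{Q,Q^*\}$.*

*Proof.* If $\ell=2$, then $p_Q=1$ and Lemma 3 applies. Let $\ell=3$. The upper left $2\times2$ minor of $H$ is $\pi Rr-(\pi r)^2>0$, so $H$ always has rank at least two. As $p_Q$ is linear, the condition of Lemma 3 holds throughout $\mathcal V$. The only monic linear divisors of $h_Q$ are $p_Q$ and $p_{Q^*}$. □

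For four or more states, the exceptional set in Theorem 1 cannot be dropped.

**Proposition 4.** *For every $\ell\ge4$, $r$ and $\pi$, the class $\mathcal E(G)$ contains a nondegenerate line segment.*

*Proof.* The space $\{z\in\mathbb R^\ell:\pi z=\pi Rz=0\}$ has dimension $\ell-2\ge2$. The compression of $R$ to it is self-adjoint for $\langle\cdot,\cdot\rangle$. Take two orthonormal eigenvectors $z,z'$, and put $w=(z')^{\mathsf T}D$. Then $wz=wRz=0$, and $(w,0,-1)$ and $(z,0,-1)$ are modes of $G$. Condition (5) therefore holds for every $\theta$.

For small real $\theta$, the matrix $G+\theta(Rzw-zwR)$ is a generator, so it lies in $\mathcal E(G)$. With $\eta=wRz'$, we have $(Rzw-zwR)z'=(R-\eta I)z$. This is nonzero, because every eigenvector of $R$ is a multiple of some $e_j$, whereas $\pi z=0$. □

Assuming reversibility restores uniqueness almost everywhere. Example 2 below shows that the degradation law cannot always confirm this assumption.

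**Proposition 5.** *For almost every reversible $Q\in\mathcal G$, with respect to Lebesgue measure on the real subspace $\{Q\in\mathcal V:Q^*=Q\}$, the class $\mathcal E(Q)$ has no other reversible member.*

*Proof.* If $Q\sim\tilde Q$ are both reversible, then $p_Q^2=h_Q=p_{\tilde Q}^2$, so $p_Q=p_{\tilde Q}$. Lemma 3 applies whenever
$$\prod_{\alpha:\,p_Q(\alpha)=0}p_Q'(\alpha)\,\operatorname{tr}\operatorname{adj}H(\alpha)\ne0,$$
where roots are counted with multiplicity. The product is symmetric in the roots of a monic polynomial, so it is a polynomial in $Q$. At $Q=N$ the roots are real and simple, and $H(\alpha)=K(\alpha)^{\mathsf T}DK(\alpha)$ is positive semidefinite of rank $\ell-1$. The product is therefore nonzero at $N$, and hence almost everywhere on the subspace. □

## 4 Identification from Two Inspections

Suppose now that each component is inspected twice. Both readings precede failure whenever $\xi>2r_\ell\delta$. The next result needs no generic assumption and holds however long the inspection interval is.

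**Theorem 2.** *For any given $\delta>0$, the joint law of $(X(\delta),X(2\delta))$ determines $\ell$, $r$ and $Q$.*

*Proof.* By (2) and Lemma 1(b), the law of $X(\delta)$ determines $\ell$ and $r$.

Condition on a sequence of visited states that includes at least one jump in $(0,\delta)$. The jump times have a joint density. Because the rates are distinct, $X(\delta)$ is a nonconstant affine function of them, so it has no atoms under this conditioning. Thus, up to a null set, $\{X(\delta)=r_i\delta\}$ is the event that $Z$ stays in $i$ throughout $[0,\delta]$. This event has positive probability.

Given this event, the second increment has the law of $X(\delta)$ started from $i$. By (1), the data therefore determine
$$\exp(\delta A(s))e=\sum_je^{-\delta r_js}b_j(s),\qquad b_j(s)=e^{\delta(\lambda_j(s)+r_js)}E_j(s)e.$$
By Lemma 1(b), they determine each vector $b_j$. Its value at $\infty$ is $e^{\delta q_{jj}}e_j$, and $Ab_j=\lambda_jb_j$. Row $i$ of this equation reads $(Qb_j)_i=(\lambda_j+sr_i)(b_j)_i$. Letting $s\to\infty$ gives
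$$q_{ij}=(r_i-r_j)\lim_{s\to\infty}\frac{s\,(b_j(s))_i}{(b_j(s))_j},\qquad i\ne j.\qquad\square$$

## 5 Replacement in Equivalent Environments

Consider the fixed-cost model of [4]. Each inspection costs $c_0$, and a preventive replacement at an inspection costs $c_1$. A failure causes an immediate replacement at cost $c_1+c_2$. Each new component starts in a fresh stationary environment. Let $\gamma(Q)$ be the infimum, over policies based on the observed degradation, of the expected cost of a replacement cycle divided by its expected length.

Under age replacement, the cost and length of a cycle are functions of $T(\xi)$. All members of $\mathcal E(Q)$ therefore have the same age-replacement costs. Their optimal costs need not be comparable.

**Theorem 3.** *Let $0<\varepsilon\le1/2$. Take $\delta=1$, $\xi=\varepsilon^{-3}$, $r=(1,2,\varepsilon^{-4})^{\mathsf T}$, $(c_0,c_1,c_2)=(\varepsilon^2,1,1/\varepsilon)$, and*
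$$Q=\begin{bmatrix}-\varepsilon^2&\varepsilon^2&0\\0&-\varepsilon&\varepsilon\\1&0&-1\end{bmatrix},\qquad 
Q^*=\begin{bmatrix}-\varepsilon^2&0&\varepsilon^2\\ \varepsilon&-\varepsilon&0\\0&1&-1\end{bmatrix}.$$
*These environments are equivalent, but $\gamma(Q)\le14\varepsilon^2$ and $\gamma(Q^*)\ge\varepsilon/10$.*

*Proof.* Here $\pi$ is proportional to $(1,\varepsilon,\varepsilon^2)$, and the second matrix is the time reversal of the first.

Under $Q$, replace at the first inspection $n$ with $X(n)>n$. If $S$ is the first time at which $Z\ne1$, this is inspection $\lfloor S\rfloor+1$. Failure requires that $Z(0)=3$, or that the stay in state 2 beginning at $S$ lasts less than one time unit, or that $S\ge\xi-2$. By Markov's inequality for $S$, its probability is at most
$$\varepsilon^2+\varepsilon+\frac{\varepsilon^{-2}}{\varepsilon^{-3}-2}\le3\varepsilon.$$
The cycle length $\Theta$ is at least $\min(S,\xi)$, so
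$$\mathbb E\Theta\ge\pi_1\varepsilon^{-2}(1-e^{-1/\varepsilon})\ge\varepsilon^{-2}/3.$$
There are at most $1+\Theta$ inspections. Hence $\gamma(Q)\le\varepsilon^2+3\varepsilon^2(\varepsilon^2+1+3)\le14\varepsilon^2$.

Under $Q^*$, fix any policy. Let $F$ be the probability that the cycle ends in failure. Let $n_i$ be the expected number of operating periods that begin in state $i$; it is finite because $T(\xi)\le\xi$.

A stay of length $\varepsilon$ in state 3 causes failure. A period begun in state 1 thus ends in failure with probability at least $(1-e^{-\varepsilon^2/2})e^{-\varepsilon}\ge\varepsilon^2/4$. For a period begun in state 3, this probability is at least $e^{-\varepsilon}\ge1/2$. Therefore $\varepsilon^2n_1/4+n_3/2\le F$, which gives
$$n_1+n_3\le4F/\varepsilon^2,\qquad \varepsilon^2n_1+n_3\le4.$$

The one-period transition probability from 1 to 2 is at most $\varepsilon^2$. The one from 2 to 2 is at most $1-(1-e^{-\varepsilon})e^{-\varepsilon^2}\le1-\varepsilon/2$. Hence
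$$n_2\le1+\varepsilon^2n_1+(1-\varepsilon/2)n_2+n_3,$$
so $n_2\le10/\varepsilon$. It follows that $\mathbb E\Theta\le n_1+n_2+n_3\le(10/\varepsilon)(1+F/\varepsilon)$. The expected cycle cost is at least $1+F/\varepsilon$, so $\gamma(Q^*)\ge\varepsilon/10$. □

Under $Q$, state 2 warns of the destructive state 3. Under $Q^*$, it comes afterwards. Lifetime data cannot tell which order is the true one.

## 6 Numerical Examples

**Example 1.** Example 3 of [4] has $r=(1,2,5)^{\mathsf T}$ and uniform $\pi$. Its generators are the unit-rate cycle $Q_1$ through $1\to2\to3\to1$, the reversed cycle $Q_3$, and $Q_2=(Q_1+Q_3)/2$. A left mode must have $w$ proportional to $(3,-4,1)$, so the root of $p_Q$ is $wQr/wRr$. This gives
$$p_{Q_1}=s+\tfrac{13}{12},\qquad p_{Q_2}=s,\qquad p_{Q_3}=s-\tfrac{13}{12}.$$
By Proposition 3, $\mathcal E(Q_1)=\{Q_1,Q_3\}$ and $\mathcal E(Q_2)=\{Q_2\}$.

**Example 2.** Let $r=(1,2,3,4)^{\mathsf T}$, let $\pi$ be uniform, and take the reversible generator
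$$Q=\begin{bmatrix}-15&4&5&6\\4&-15&6&5\\5&6&-15&4\\6&5&4&-15\end{bmatrix}.$$
Its left modes are listed below, and their transposes give the right modes. Thus $p_Q=s(s^2-4)$.

| $w$ | $\alpha$ | $\lambda$ |
|---|---|---|
| $(1,-2,1,0)$ | $-2$ | $-16$ |
| $(1,-1,-1,1)$ | $0$ | $-18$ |
| $(0,1,-2,1)$ | $2$ | $-26$ |

Exchanging the root $-2$ for $2$ uses $\theta=1$ in (6), and exchanging it for $0$ uses $\theta=-1$. The results are
$$\begin{bmatrix}-15&4&5&6\\5&-15&5&5\\1&10&-15&4\\9&1&5&-15\end{bmatrix}\qquad\text{and}\qquad
\begin{bmatrix}-15&2&7&6\\5&-15&5&5\\7&4&-15&4\\3&9&3&-15\end{bmatrix}.$$
Neither is reversible, and neither is the reversal of the other. These two generators and their transposes give exactly the same lifetime distribution as $Q$ at every failure threshold.

## Appendix: Proof of Lemma 7

We use the following standard facts about complex constructible sets [7, Lectures 3 and 11]. The image of such a set under a regular map is constructible and has no larger dimension. Taking the Zariski closure preserves dimension. If the image has dimension at most $d$ and every fiber has dimension at most $d'$, then the set has dimension at most $d+d'$.

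Put $n=\ell-1$, so that $\dim\mathcal V=n^2$.

**Step 1: repeated roots.** The discriminants of $p_Q$ and $p_{Q^*}$ are polynomials on $\mathcal V$. By Lemma 6(b), neither vanishes identically. If both are nonzero at an irregular $Q$, then Lemma 4 shows that $Q$ has a pair of modes with $(\alpha-\beta)\,wz=0$. By (4), this pair satisfies one of
$$\text{(i) } \alpha=\beta,\ \lambda=\mu;\qquad \text{(ii) } \alpha=\beta,\ wz=0;\qquad \text{(iii) } wz=wRz=0.$$

**Step 2: each case has codimension at least two.** Let
$$\mathcal W=\{w:we=wr=0\},\qquad \mathcal Z=\{z:\pi z=\pi Rz=0\}.$$
Both spaces have dimension $n-1$. The tuples $(w,z,\alpha,\lambda,\beta,\mu)$, with $w$ and $z$ taken up to scale, form a variety of dimension $2(n-2)+4=2n$.

The map $z\mapsto z^{\mathsf T}D$ identifies $\mathcal Z$ with $\mathcal W$, and $z^{\mathsf T}Dz>0$ for real $z\ne0$. Hence the bilinear form $wz$ is nondegenerate on $\mathcal W\times\mathcal Z$. If $\ell=3$, it never vanishes for nonzero $w$ and $z$. Only case (i) then occurs, and it has codimension two.

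If $\ell\ge4$, cases (i) and (ii) have codimension two. For case (iii), the form $wz$ has rank at least two, so it is an irreducible polynomial. It therefore suffices to show that $wRz$ is not a constant multiple $\eta\,wz$.

Suppose that it is. Then $(R-\eta I)\mathcal Z$ is annihilated by $\mathcal W$, so it lies in $\operatorname{span}(e,r)$. It is also annihilated by $\pi$, so its dimension is at most one. However, $R-\eta I$ is injective on $\mathcal Z$, since no $e_j$ lies in $\mathcal Z$. This contradicts $\dim\mathcal Z\ge2$.

Thus the tuples satisfying (i), (ii) or (iii) form a set of dimension at most $2n-2$.

**Step 3: irregular matrices.** Fix such a tuple. If two matrices in $\mathcal V$ both have these modes, their difference $M$ satisfies $Me=Mz=0$ and $\pi M=wM=0$. The vectors $e,z$ are independent, and so are $\pi,w$. These conditions therefore define a space of dimension $(n-1)^2$.

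The matrices arising from all these tuples consequently form a constructible set of dimension at most
$$(2n-2)+(n-1)^2=n^2-1.$$
Together with Step 1, this places all irregular matrices in a proper algebraic subset $\mathcal B_0\subset\mathcal V$.

**Step 4: whole classes.** The relation $\sim$ is defined by polynomial equations, so
$$\mathcal T=\{(Q,\tilde Q):Q\in\mathcal V\setminus\mathcal B_0,\ \tilde Q\in\mathcal B_0,\ Q\sim\tilde Q\}$$
is constructible. For a pair in $\mathcal T$, the polynomial $h_{\tilde Q}=h_Q$ has simple roots. By Lemmas 2 and 3, the projection $(Q,\tilde Q)\mapsto\tilde Q$ therefore has finite fibers on $\mathcal T$. Hence $\dim\mathcal T\le n^2-1$.

Let $\mathcal B$ be the union of $\mathcal B_0$ and the Zariski closure of the image of $\mathcal T$ under $(Q,\tilde Q)\mapsto Q$. This is a proper algebraic subset of $\mathcal V$. If $Q\notin\mathcal B$, then no $\tilde Q\sim Q$ lies in $\mathcal B_0$, so every such $\tilde Q$ is regular. □
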